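# Active Learning of Gaussian Free Fields, Two Variables at a Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—Active algorithms for graphical model selection are meant for systems in which observing many variables at once is expensive. Beyond trees, however, existing finite-sample methods either take snapshots of the whole system or examine every pair of variables. We show that long-range correlation can make both unnecessary. We study Gaussian free fields, that is, attractive and diagonally dominant models, with diagonal entries bounded above and edge weights bounded below. Our algorithm observes at most two variables at a time. It recovers the graph on $p$ vertices with $\tilde O(p\rho)$ scalar samples and arithmetic operations, where $\rho\le p$ is an effective dimension of the field that the algorithm need not know. For massless fields on connected planar graphs of resistance diameter $D$, the cost is $\tilde O(p\min\{D^2,p^{2/3}\})$, which is nearly linear on a grid. On the $d$-dimensional torus, $d\ge2$, with correlation length $\xi$, it is $\tilde O(p^2/\xi^{\max\{4-d,0\}})$. Among algorithms that observe pairs, the first bound is optimal in the worst case and the second on every such torus, up to logarithmic factors. Non-adaptive pair designs need $\Omega(p^2/\log p)$ samples on all of these tori.**

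***Index Terms*—active learning, Gaussian graphical models, effective resistance, multiplicative weights, computational efficiency**

## I. Introduction

A Gaussian graphical model records the conditional dependencies among $p$ variables in a graph, and model selection is the task of finding that graph from data. Classical methods use joint observations of all the variables. In a sensor network each such observation requires synchronizing every sensor, and in a biological assay it may be impossible.

Active learning was introduced to reduce this burden [2], [3]. The learner chooses which variables to observe next and pays for each scalar it sees. Zahin and Dasarathy [1] combined this framework with multiplicative weights and lowered its running time from quartic to cubic in $p$. Their algorithm still begins by observing all $p$ variables together, and it treats every vertex as a possible neighbor of every other. As they note, the methods that avoid exhaustive acquisition are tied to tree structure.

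This leaves a basic question. *Can a graph with many cycles be learned from finitely many samples, with no global synchronization, in nearly linear time?* For arbitrary models the answer is no: finding one correlated pair among independent variables requires testing a constant fraction of all pairs. We show that the answer is yes for a standard class of spatial models, and we identify the quantity that governs the cost.

**Contributions.** We consider Gaussian free fields whose diagonal entries are at most $1$ and whose edge weights are at least $\kappa$ (Section II). In this summary $\kappa$ is a constant.

1. On any graph, Algorithm 1 recovers the edges from pair measurements with $\tilde O(p\rho)$ samples and operations (Theorem 1). Here $\rho$ is the largest participation ratio of a centered sub-vector of the field. The algorithm is given no geometric information.
2. We prove a lower bound for individual models that are intrinsic or have equal variances. It holds even if the learner knows the model up to the names of its vertices (Theorem 2). For twin-free models with equal variances and condition number $\chi\le p/64$, it gives $\Omega(p^2/\chi)$. Ill-conditioning is therefore *necessary* for these models to be learned from subquadratically many pair measurements.
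3. On connected planar graphs with total mass at most $1$, the cost is $\tilde O(p\min\{D^2,p^{2/3}\})$. Both terms are attained, so the worst-case exponent for pair measurements is exactly $5/3$ (Theorem 3).
4. On tori of dimension $d\ge2$ we determine the optimal cost at every correlation length, up to logarithms (Theorem 4). For the massless field it is $p$ in dimension two, $p^{5/3}$ in dimension three, and $p^2$ from dimension four on. Without adaptivity it is nearly quadratic in every case.

## II. Preliminaries

**Graph theory.** Let $G=(V,E)$ be a simple graph with $V=[p]$, $p\ge2$, and neighborhoods $N(v)$. Two distinct vertices are *twins* if exchanging them is an automorphism of $G$. We write $C$ and $c$ for positive constants that may change from line to line.

**Gaussian free fields.** Give each edge a conductance $c_{uv}>0$ and each vertex a mass $m_v\ge0$. Define $K$ by $K_{uv}=-c_{uv}$ on edges, $K_{uv}=0$ on non-edges, and $K_{vv}=m_v+\sum_u c_{uv}$. We allow two cases.

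- In the *proper* case $K\succ0$ and $\mathbf X\sim\mathcal N(\mathbf 0,K^{-1})$.
- In the *intrinsic*, or massless, case $G$ is connected and all $m_v=0$. Then $\mathbf X\sim\mathcal N(\mathbf 0,K^{+})$ is defined up to a common additive constant, and only differences are observable.

These are the Laplacian models of spatial statistics and graph signal processing [16], [17]. We call the field *$\kappa$-regular*, where $0<\kappa\le1$, if
$$K_{vv}\le1\ \text{ for all } v,\qquad c_{uv}\ge\kappa\ \text{ for all } \{u,v\}\in E .$$
The first condition fixes the unit of measurement. No upper bound is placed on the variances or the condition number.

**Electrical networks.** In the proper case, add a ground vertex $0$ with $c_{v0}=m_v$ and $X_0=0$, and put $V^+=V\cup\{0\}$. In the intrinsic case put $V^+=V$. The resulting network is connected. Its Laplacian is $(\mathcal Lf)(u)=\sum_{v\in V^+}c_{uv}(f(u)-f(v))$, and $\operatorname{Var}(y\cdot\mathbf X)=y^T\mathcal L^+y$ whenever $y\in\mathbb R^{V^+}$ sums to zero. In particular,
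$$R(u,v)\triangleq\mathbb E(X_u-X_v)^2$$
is the effective resistance. Distances and diameters refer to $R$ unless stated otherwise, and $D\triangleq\max_{u,v\in V}R(u,v)$. For a probability vector $\alpha$, write $R(\alpha,v)=\sum_u\alpha(u)R(u,v)$. We use the following standard facts [18, Ch. 2].

- **(F1)** $R$ is a metric. For $u\in V$ and $v\ne u$, we have $1/K_{uu}\le R(u,v)\le1/c_{uv}$.
- **(F2)** For probability vectors $\alpha,\beta$, the function $f=\frac12(R(\beta,\cdot)-R(\alpha,\cdot))$ satisfies $\mathcal Lf=\alpha-\beta$.
- **(F3)** If $\mathcal Lf\ge0$ outside a nonempty set $A$, then $f$ attains its minimum on $A$.
- **(F4)** The *harmonic measure* $\omega_{a,A}$ is the law of the first vertex of $A$ visited by the network random walk started at $a$. The function $R(\omega_{a,A},\cdot)-R(a,\cdot)$ is constant on $A$.

## III. Related Work

Active model selection was studied in [1]–[3], with minimax lower bounds in [4]. The method of [1] builds on the passive algorithms of [5], [6], which spend quadratic time per sample. Guarantees free of the condition number were obtained in [7], [8]. In particular, Kelner et al. [7] use effective resistance to learn free fields in polynomial time from logarithmically many full snapshots. The subquadratic methods of Valiant [14], for finding outlying correlations, and Peixoto [15], for network reconstruction, also use full snapshots.

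The work closest to ours is that of Lugosi et al. [9]. They recover generic connected models of bounded degree and bounded treewidth from nearly linearly many *exact* covariance entries, and they treat noisy entries for trees. See also [10] for noisy tree tomography. Reconstruction from exact resistance or distance queries is studied in [11], [12], and nearest-neighbor graphs are learned from noisy distances in [13]. We know of no earlier finite-sample guarantee that recovers an unlabeled grid from subquadratically many pair measurements.

We borrow several ideas. Subroutine 1 solves a game by Hedge [19] with sampled strategies, as in [20], [21]. Overlaps are controlled by region growing [22]. Partitions that adapt to a covariance-based dimension appear in [23]. The quantity $\rho_0$ below is, up to a factor of two, the intrinsic dimensionality of [24]. Our lower bound uses a swapping argument in the spirit of [25], and the planar estimate uses the test function of Spielman and Teng [26]. The step specific to this problem is to locate the edges that cross a partition as heavy atoms of a harmonic measure.

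## IV. Problem Setup

A *pairwise algorithm* repeatedly chooses a set of at most two vertices, based on its past observations, and sees those coordinates of a fresh copy of $\mathbf X$. In the intrinsic case it sees only their difference. Each chosen vertex costs one scalar sample. The algorithm is *passive* if its choices do not depend on its observations.

**Definition 1** (Total Sample Complexity). *An algorithm learns a model with $N$ samples at confidence level $\delta$ if, with probability at least $1-\delta$, it outputs $E$ after at most $N$ scalar samples. We write $N^*(K)$ for the least $N$ such that some pairwise algorithm learns every relabeling of $K$ with $N$ samples at level $1/10$.*

**Problem Statement.** Given $p$, $\kappa$, $\delta$ and pairwise access to a $\kappa$-regular free field, recover $E$ with as few samples and operations as possible. An operation is a real arithmetic step, an evaluation of an elementary function, or a random draw.

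## V. Algorithm

We first define the quantities that govern the cost. For $B\subseteq V$ with $|B|\ge2$, let $\Gamma_B$ be the covariance matrix of $(X_v-\bar X_B)_{v\in B}$, where $\bar X_B$ is the average over $B$. Its rows sum to zero, and
$$R(u,v)=(\Gamma_B)_{uu}+(\Gamma_B)_{vv}-2(\Gamma_B)_{uv}.\tag{1}$$

**Definition 2.** *The participation ratio of $B$ and the effective dimension of the field are*
$$\rho(B)=\frac{(\operatorname{tr}\Gamma_B)^2}{\|\Gamma_B\|_F^2},\qquad \rho=\max_{B}\rho(B).$$
*Let $\bar R_B$ and $s_B^2$ be the mean and variance of $R(u,v)$ for independent uniform $u,v\in B$. We put $\rho_0(B)=\bar R_B^2/s_B^2$.*

Clearly $1\le\rho(B)\le|B|$. By (1),
$$\bar R_B=\frac{2\operatorname{tr}\Gamma_B}{|B|},\qquad s_B^2=2\operatorname{Var}_{v\in B}\big[(\Gamma_B)_{vv}\big]+\frac{4\|\Gamma_B\|_F^2}{|B|^2}.\tag{2}$$
Thus $\rho_0(B)\le\rho(B)$, with equality when $\Gamma_B$ has constant diagonal.

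Let $\ell=\log(p/(\kappa\delta))$ and $J=\lceil\log_2p\rceil$. The notation $\tilde O$ hides powers of $\ell$. An event holds *with high probability* if it fails with probability at most $e^{-C'\ell}$, where $C'$ can be made arbitrarily large by increasing the constants $C$ in the algorithm. Averaging $C\ell/\gamma^2$ squared differences estimates $R(u,v)$ to relative error $\gamma\le1$ with high probability.

**The framework.** The algorithm recursively divides the vertices into slightly overlapping cells. Along the way it builds a list $Q$ of candidate pairs that contains every edge separated by a division. It then selects each neighborhood from the candidates.

**Algorithm 1** Pairwise Active Learning

1. Set $Q=\emptyset$ and run Split$(V)$.
2. For each $u\in V$:
   - Estimate, to within a factor of $2$, the distance from $u$ to each of its partners in $Q$ and, in the proper case, to $0$.
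   - Let $A$ be the set of partners with $\hat R\le2/\kappa$. If $A=\emptyset$, set $\hat N(u)=\emptyset$ and move to the next vertex.
   - In the proper case, add $0$ to $A$ if $\hat R(u,0)\le32/\kappa^2$.
   - Compute $\nu=$ Harmonic$(u,A,128/\kappa^2,\kappa/2)$ and set $\hat N(u)=\{v\in A\cap V:\nu(v)\ge2\kappa/3\}$.
3. Output the graph with neighborhoods $\hat N(u)$.

**Harmonic measure subroutine.** Both stages use the following procedure. It searches for a distribution that approximately satisfies (F4), and it discards each sample after one update.

**Subroutine 1** Harmonic$(a,A,\Delta,\epsilon)$

*Input:* a vertex $a$, a nonempty set $A\subseteq V^+$, a bound $\Delta$ on the diameter of $A\cup\{a\}$, and $\epsilon\le\Delta$.

1. Set $H=2\Delta\log(100\Delta/\epsilon)$, $T=\lceil C\ell H^2/\epsilon^2\rceil$ and $\eta=H^{-1}\sqrt{2\log|A|/T}$. Start three uniform weight vectors on $A$.
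2. For $t=1,\dots,T$:
   - Draw $x_t,y_t,z_t$ independently, in proportion to the three weight vectors.
   - For all $v\in A$ and $s\in\{a,x_t,y_t,z_t\}$, measure $\{s,v\}$ and set $Z(s,v)=\min\{(X_s-X_v)^2,H\}$.
   - Multiply the three weights of each $v$ by $e^{-\eta\cdot\text{loss}}$, with respective losses
   $$Z(y_t,v)-Z(z_t,v),\qquad Z(a,v)-Z(x_t,v),\qquad Z(x_t,v)-Z(a,v).$$
3. Return the empirical distribution $\nu$ of $x_1,\dots,x_T$.

**Splitting subroutine.** Two landmarks $a,b$ define the potential
$$\psi_{ab}(v)=\tfrac12\big(R(b,v)-R(a,v)\big).$$
After setting distant vertices aside, the subroutine peels off upper level sets of random potentials. Consecutive pieces overlap in a thin slab. An edge may jump over the slab, and Harmonic finds the lower endpoint of every edge that does. The median of an even number of values means the midpoint of the middle two.

**Subroutine 2** Split$(B)$

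1. Put $n=|B|$. If $n\le1$, return.
2. Draw $\lceil C\ell\rceil$ uniform centers in $B$, and estimate their distances to all of $B$ to relative error $1/(10J)$. Choose a center $o$ and the smallest $r$ such that $\hat R(o,v)\le r$ for more than $n/2$ vertices $v\in B$.
3. Set $w=6r/\kappa$ and $\Delta=5Jw$. Choose $k\in[J]$ such that at most $n/J$ vertices have $kw<\hat R(o,v)\le(k+1)w$. Make $\{v\in B:\hat R(o,v)>kw\}$ a child. Set $W=\{v\in B:\hat R(o,v)\le(k+1)w\}$ and $U=W$.
4. Run epochs $e=1,2,\dots$ until one ends with $|U|\le3n/4$. In epoch $e$, for each $i\in[e]$, perform $4^{e-i}$ trials at scale $s=2^{-i}\Delta$. A trial is the following.
   - (a) Put $\tau=s/(3J^2+3)$. Draw independent uniform $a,b\in W$, and estimate $\psi_{ab}$ on $W$ to additive error $\tau$. Let $\hat\mu$ be the median of the estimates $\hat\psi$.
   - (b) For $0\le j\le J^2$, put $U_j=\{v\in U:\hat\psi(v)>\hat\mu+3j\tau\}$. If $U_{J^2}=\emptyset$, end the trial.
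   - (c) Choose $j\ge1$ with $|U_{j-1}|\le(1+1/J)|U_j|$, and make $U_{j-1}$ a child.
   - (d) If $A=U\setminus U_{j-1}$ is nonempty, compute $\nu=$ Harmonic$(a,A,\Delta,\kappa\tau)$ and $P=\{u\in A:\nu(u)\ge\kappa\tau/2\}$. Add all pairs in $P\times U_j$ to $Q$.
   - (e) Replace $U$ by $U\setminus U_j$.
5. Make $U$ a child, and run Split on every child.

The index $k$ exists by the pigeonhole principle. The index $j$ exists because otherwise $|U_0|>(1+1/J)^{J^2}\ge p$.

## VI. Theoretical Guarantees

### A. Sample and computational complexity

We prove three lemmas and then the main theorem. The field is $\kappa$-regular throughout.

**Lemma 1.** *With high probability, Harmonic$(a,A,\Delta,\epsilon)$ returns $\nu$ with $|\nu(u)-\omega_{a,A}(u)|\le\epsilon/2$ for all $u\in A\cap V$. It uses $O(|A|T)$ samples and operations.*

*Proof.* Truncation lowers the mean of a squared difference by at most
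$$\int_H^\infty2e^{-t/(2\Delta)}\,dt=\epsilon/25.$$
Define the true losses by replacing $Z$ with $R$. Each observed loss lies in $[-H,H]$ and has bias at most $\epsilon/25$.

Consider one of the three learners. Let $q_t$ be its distribution, $i_t\sim q_t$ its draw, and $g_t,\hat g_t$ its true and observed loss vectors. The standard regret bound for Hedge gives
$$\sum_tq_t\cdot\hat g_t\le\min_v\sum_t\hat g_t(v)+H\sqrt{2T\log|A|}.$$
Given the past, $i_t$ is independent of $g_t$. Hence $g_t(i_t)-q_t\cdot\hat g_t$ and $\hat g_t(v)-g_t(v)$ have conditional means at most $\epsilon/25$, and both are bounded by $2H$. By Azuma's inequality and a union bound over $v$, with high probability
$$\frac1T\sum_tg_t(i_t)\le\min_v\frac1T\sum_tg_t(v)+\frac\epsilon3.\tag{3}$$

Write $\omega=\omega_{a,A}$ and
$$\Phi(x,y,z)=R(x,y)-R(a,y)-R(x,z)+R(a,z).$$
By (F4), $\Phi(\omega,y,z)=0$ for $y,z\in A$. So (3) for the first learner gives $\frac1T\sum_t\Phi(x_t,y_t,z_t)\le\epsilon/3$. Adding (3) for the other two gives $\Phi(\nu,y,z)\le\epsilon$ for all $y,z\in A$.

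It follows that $h=\frac12(R(\nu,\cdot)-R(\omega,\cdot))$ varies by at most $\epsilon/2$ on $A$. By (F2), $\mathcal Lh=\omega-\nu$, which vanishes outside $A$. By (F3), $h$ varies by at most $\epsilon/2$ on all of $V^+$. Therefore $|\omega(u)-\nu(u)|=|\mathcal Lh(u)|\le K_{uu}\epsilon/2\le\epsilon/2$. □

**Lemma 2.** *Suppose that $\psi_{ab}\le t$ on $A$, and that $u\in A$ has a neighbor $v$ in $G$ with $\psi_{ab}(v)\ge t+\tau$, where $\tau>0$. Then $\omega_{a,A}(u)\ge\kappa\tau$.*

*Proof.* We have $\mathcal L\psi_{ab}=e_a-e_b$, so $\psi_{ab}$ is maximal at $a$. Hence $a\notin A$. By (F2) and (F4), there is a function $g$ that vanishes on $A$ and satisfies $\mathcal Lg=e_a-\omega_{a,A}$.

Both $g$ and $g-\psi_{ab}+t$ are nonnegative on $A$ and have nonnegative Laplacian outside $A$. By (F3), $g\ge0$ everywhere and $g(v)\ge\tau$. Thus
$$\omega_{a,A}(u)=-\mathcal Lg(u)=\sum_xc_{ux}g(x)\ge\kappa\tau.\qquad\square$$

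**Lemma 3.** *With high probability, a call to Split on $n\ge2$ vertices has the following properties, not counting its recursive calls.*

1. *It uses $O(n\rho\kappa^{-4}\ell^{11})$ samples and operations, and adds $O(n\sqrt\rho\,\kappa^{-1}\ell^3)$ pairs to $Q$.*
2. *Every edge inside $B$ lies inside a child or is added to $Q$.*
3. *Every child has at most $3n/4$ vertices, and their sizes sum to at most $(1+1/J)^2n$.*

*Proof.* Assume for now that every estimate has its stated accuracy and that every call to Harmonic with valid input satisfies Lemma 1. We justify this once the number of trials has been bounded.

*The radius.* By (F1), $r\ge0.9$, so every edge has length at most $1/\kappa\le w/3$. The diameter of $W$ is at most $2(J+1)w/0.9\le\Delta$. Hence the calls to Harmonic have valid input.

Let $r_0$ be the least radius of a ball centered in $B$ that contains more than $n/2$ vertices of $B$. With high probability some sampled center lies in such a ball, and then $r\le2.2r_0$. So a ball of radius $r/4$ centered in $B$ contains at most $n/2$ vertices of $B$.

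Let $Z\subseteq B$ with $|Z|>3n/4$. Each vertex of $Z$ is at distance more than $r/4$ from at least a third of $Z$, so $\bar R_Z\ge r/12$. By (2) and the definition of $\rho$,
$$\frac{\|\Gamma_Z\|_F^2}{|Z|^2}\ge\frac{r^2}{576\rho}.\tag{4}$$

*Termination.* Let $\mu_{ab}$ be the median of $\psi_{ab}$ on $W$. For $v\in W$ define
$$\phi(v)=\mathbb E_{a,b\in W}(\psi_{ab}(v)-\mu_{ab})_+^2=\tfrac12\mathbb E_{a,b\in W}(\psi_{ab}(v)-\mu_{ab})^2 .$$
The equality holds because exchanging $a$ and $b$ changes the sign. Put $\sigma^2=r^2/(1024\rho)$ and $Z=\{v\in W:\phi(v)<\sigma^2\}$. We claim that $|Z|\le3n/4$.

Suppose not. Then both landmarks fall in $Z$ with probability at least $9/16$. For $a,b,v\in Z$, equation (1) shows that $\psi_{ab}(v)$ equals $(\Gamma_Z)_{av}-(\Gamma_Z)_{bv}$ up to a term independent of $v$. Since the rows of $\Gamma_Z$ sum to zero, (4) gives
$$\mathbb E_{v\in Z}\,\phi(v)\ge\frac9{32}\,\mathbb E_{a,b\in Z}\operatorname{Var}_{v\in Z}\psi_{ab}(v)=\frac9{16}\frac{\|\Gamma_Z\|_F^2}{|Z|^2}\ge\sigma^2 .$$
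This contradicts the definition of $Z$.

Now fix $v\in W\setminus Z$. Let $Y=(\psi_{ab}(v)-\mu_{ab})_+$, which is at most $\Delta$ by the triangle inequality, and let $q_i=\mathbb P(Y\ge2^{-i}\Delta)$. For every $e$,
$$Y^2\le4^{-e}\Delta^2+4\Delta^2\sum_{i\le e}4^{-i}\,\mathbf 1\{Y\ge2^{-i}\Delta\}.$$
If $2^{-e}\Delta\le\sigma/2$, taking expectations yields $\sum_{i\le e}4^{-i}q_i\ge3\sigma^2/(16\Delta^2)$.

In a trial at scale $s$ with $Y\ge s$, we have $\hat\psi(v)-\hat\mu\ge s-2\tau>3J^2\tau$. Such a trial removes $v$ from $U$ if it is still there. The probability that epoch $e$ contains no such trial is at most
$$\exp\Big(-\sum_{i\le e}4^{e-i}q_i\Big)\le\exp\Big(-\frac{3\cdot4^e\sigma^2}{16\Delta^2}\Big).$$
A union bound over $v$ shows that, with high probability, the loop ends by an epoch with
$$4^e=O(\ell\Delta^2/\sigma^2)=O(\rho\kappa^{-2}\ell^3).\tag{5}$$
Up to that epoch there are $e^{O(\ell)}$ estimates and calls to Harmonic. A union bound over them justifies our initial assumption.

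*Property 1.* A trial at scale $2^{-i}\Delta$ has $\Delta/\tau=O(2^i\ell^2)$. By Lemma 1 it costs $O(n4^i\kappa^{-2}\ell^7)$, which also covers step (a). Epoch $e$ therefore costs $O(ne4^e\kappa^{-2}\ell^7)$. Summing up to (5) gives the stated cost, which dominates that of steps 2 and 3.

Each set $P$ has size at most $2/(\kappa\tau)=O(2^e\ell)$. The removed sets $U_j$ are disjoint, so $O(n2^e\ell)$ pairs are added in total.

*Property 2.* If an edge $\{u,v\}$ inside $B$ has $\hat R(o,u)\le kw$, then with $\gamma=1/(10J)$,
$$\hat R(o,v)\le(1+\gamma)\Big(\frac{kw}{1-\gamma}+\frac w3\Big)<(k+1)w.$$
So every edge inside $B$ lies in the first child or in $W$.

Consider an edge inside the current $U$ with an endpoint $v$ in the set $U_j$ being removed. If its other endpoint $u$ lies in $U_{j-1}$, the edge is inside a child. Otherwise $u\in A$. Put $t=\hat\mu+(3j-2)\tau$. Then $\psi_{ab}\le t$ on $A$ and $\psi_{ab}(v)\ge t+\tau$. Lemmas 2 and 1 give $\nu(u)\ge\kappa\tau/2$, so the edge is added to $Q$. Edges with no removed endpoint lie in the last child.

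*Property 3.* The first child has fewer than $n/2$ vertices because $kw\ge r$. Children from step (c) lie strictly above a median, so they have at most $n/2$ vertices. The last child has at most $3n/4$.

The first child and $W$ have total size at most $(1+1/J)n$. The children inside $W$ have total size at most $(1+1/J)|W|$, by the choice of $j$. □

**Theorem 1** (Main Theorem). *Consider a $\kappa$-regular Gaussian free field on any graph, and let $\delta\le1/2$. With probability at least $1-\delta$, Algorithm 1 returns $E$ using at most*
$$C\,\kappa^{-7}\,p\,\rho\,\log^{12}\!\Big(\frac p{\kappa\delta}\Big)$$
*scalar samples and operations. It observes at most two variables at a time and is not given $\rho$.*

*Proof.* As long as Lemma 3 holds at each call, the recursion has depth at most $\log_{4/3}p\le3J$. The cells at any one depth have total size at most $(1+1/J)^{6J}p\le e^6p$. So all cells together have size $O(p\ell)$, and a union bound over the calls applies. The recursion costs $O(p\rho\kappa^{-4}\ell^{12})$ and gives $|Q|=O(p\sqrt\rho\,\kappa^{-1}\ell^4)$. The leaves contain no edges, so $E\subseteq Q$.

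Fix $u$ in step 2. By (F1), $N(u)\subseteq A$, so the output is correct if $A$ is empty. Otherwise some vertex lies within distance $4/\kappa$ of $u$, and (F1) gives $K_{uu}\ge\kappa/4$. All of $A$ lies within distance $64/\kappa^2$ of $u$, so the call to Harmonic is valid.

A neighbor $v$ has $\omega_{u,A}(v)\ge c_{uv}/K_{uu}\ge\kappa$. A non-neighbor in $V$ can be hit first only if $0\notin A$ and the first step goes to $0$. If the ground exists and is not in $A$, then $R(u,0)>16/\kappa^2$, so $m_u<\kappa^2/16$. That first step then has probability $m_u/K_{uu}<\kappa/4$.

By Lemma 1, neighbors have $\nu(v)\ge3\kappa/4$ and non-neighbors have $\nu(v)\le\kappa/2$. Hence $\hat N(u)=N(u)$. Step 2 costs $O((p+|Q|)\kappa^{-6}\ell^3)$. A last union bound, with $C$ large, makes the total failure probability at most $\delta$. □

### B. A lower bound for individual models

In this subsection the field is either intrinsic, or proper with all variances equal. Suppose that the difference observed in a pair measurement has variance $R$ under one labeling and $R'$ under another. Then the two laws of the measurement satisfy
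$$\mathrm{KL}\le\frac{(R-R')^2}{RR'}.\tag{6}$$
Indeed, $y-1-\log y\le(y-1)^2/y$ shows that the difference contributes at most half of the right side. With a common variance $\sigma^2$, the sum of the two variables is independent of their difference. Its variance is $4\sigma^2-R\ge R$, because $K^{-1}$ has nonnegative entries. So the sum contributes no more than the other half.

**Theorem 2.** *Let the field be intrinsic or have equal variances. Let $B_1,\dots,B_k\subseteq V$ be disjoint sets, none containing a pair of twins, with $\rho_0(B_j)\ge16$ for all $j$. Then*
$$N^*(K)\ge10^{-6}\sum_j|B_j|\,\rho_0(B_j).$$

*Proof.* Take an algorithm that learns every relabeling with $N$ samples. Stop it before it exceeds that budget, and precede it by a uniformly random relabeling. Let $\mathbb P$ be the law of its transcript under $K$. The law under a relabeling $\pi$ of $K$ is then the image of $\mathbb P$ under $\pi$.

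Let $n_v$ be the expected number of measurements involving $v$, so that $\sum_vn_v\le N$. It suffices to treat one set $B$. Measurements of a single vertex have the same law under every labeling and are ignored below.

*No landmark is much more informative than average.* Let $B'$ consist of those $a\in B$ with $\mathbb E_{v\in B}(R(a,v)-\bar R_B)^2\le2s_B^2$. By Markov's inequality $|B'|\ge|B|/2$, and hence
$$\mathbb E_{v\in B'}(R(a,v)-\bar R_B)^2\le4s_B^2\qquad(a\in B').\tag{7}$$
For any $x\in V$, fact (F4) says that on $B'$ the function $R(x,\cdot)$ is a constant plus a convex combination of the functions $R(a,\cdot)$, $a\in B'$. Its variance over $B'$ is therefore at most $4s_B^2$.

Let $\bar R(x)$ be its mean over $B'$. The triangle inequality and (7) give $2\bar R(x)\ge\bar R_{B'}\ge\bar R_B-2s_B\ge\bar R_B/2$. Thus $\lambda(v,x)=(R(v,x)/\bar R(x)-1)^2$ satisfies
$$\mathbb E_{v\in B'}\,\lambda(v,x)\le64/\rho_0(B)\qquad(x\in V).\tag{8}$$

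*Choosing two vertices.* Fix distinct $u,v\in B'$. For $x\notin\{u,v\}$, give a measurement of $\{u,x\}$ the *own load* $\lambda(u,x)$ and the *cross load* $\lambda(v,x)$. Treat $\{v,x\}$ symmetrically, and give all other measurements zero load.

Let $\bar n$ be the mean of $n_v$ over $B'$. By (8), the expected total cross load, averaged over distinct $u,v\in B'$, is at most $256\bar n/\rho_0(B)$. If $\bar n\ge\rho_0(B)/256000$, we are done. Otherwise fix $u,v$ whose expected total cross load is at most $10^{-3}$, and let $\pi$ exchange them.

*The swap.* Stop the transcript when the algorithm announces a measurement that would take either total load above $1/100$, before its result is revealed. If this never happens, stop at the output. Let $\mathcal A$ be the event that the cross load, including any announced measurement, is at most $1/100$, and that the output, if reached, is $E$. By Markov's inequality, $\mathbb P(\mathcal A)\ge0.8$.

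The map $\pi$ exchanges the two loads. It also changes $E$, since $u$ and $v$ are not twins. Hence $\mathcal A$ and $\pi\mathcal A$ are disjoint, and $\mathcal A$ has probability at most $0.2$ under the swapped model.

Measurements involving neither or both of $u,v$ have the same law in the two models. Every other completed measurement has both loads at most $1/100$. By (6), its divergence is at most $2/0.81\le2.5$ times the sum of its loads. The chain rule bounds the divergence between the stopped transcripts by $0.05$. By Pinsker's inequality their total variation distance is below $0.2$, which contradicts the two probabilities of $\mathcal A$. □

**Corollary 1.** *If a proper field has equal variances, no twins, and condition number $\chi\le p/64$, then $N^*(K)\ge cp^2/\chi$.*

*Proof.* Rescale the covariance $\Sigma$ to have unit diagonal, so that $\|\Sigma\|\le\chi$. Then $\bar R_V\ge2-2\chi/p\ge1$ and $s_V^2\le4\|\Sigma\|_F^2/p^2\le4\chi/p$. Apply Theorem 2 to $V$. □

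### C. Planar graphs and lattices

The next lemma gives three ways to bound the effective dimension.

**Lemma 4.** *Let $B\subseteq V$ with $|B|\ge2$, and put $\theta=\operatorname{tr}\Gamma_B/|B|$, so that $\theta\le D/2$.*

1. *If $f:V^+\to\mathbb R$ is nonconstant on $B$, then $\rho(B)\le\big(\theta\,f^T\mathcal Lf/\operatorname{Var}_Bf\big)^2$.*
2. *If $B$ can be partitioned into $k$ sets of diameter at most $\theta/2$, then $\rho(B)\le16k$.*
3. *For any partition $B=B_1\cup\dots\cup B_k$, we have $\rho(B)\le k+\sum_j\rho(B_j)$, where singletons contribute zero to the sum.*

*Proof.* (1) Let $y$ be $f|_B$ minus its mean, extended by zero. By Cauchy–Schwarz,
$$\|y\|^4=(y^Tf)^2\le(y^T\Gamma_By)(f^T\mathcal Lf).$$
Hence $\|\Gamma_B\|_F\ge\|\Gamma_B\|\ge|B|\operatorname{Var}_Bf/(f^T\mathcal Lf)$.

(2) Write $\Gamma=\Gamma_B$. The vertices with $\Gamma_{vv}\ge\theta/2$ carry at least half the trace. If two of them lie in the same part, (1) gives $\Gamma_{uv}\ge\frac14(\Gamma_{uu}+\Gamma_{vv})\ge\frac12\sqrt{\Gamma_{uu}\Gamma_{vv}}$. Summing squares within parts and applying Cauchy–Schwarz gives $\|\Gamma\|_F^2\ge(\operatorname{tr}\Gamma)^2/(16k)$.

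(3) Decompose $\mathbb R^B$ into the vectors that are constant on each part and, for each $j$, the mean-zero vectors supported on $B_j$. The diagonal blocks of $\Gamma_B$ are then a $k\times k$ matrix and the operators $\Gamma_{B_j}$. If their Frobenius norms are $F_0,F_1,\dots,F_k$, then
$$\operatorname{tr}\Gamma_B\le\sqrt kF_0+\sum_j\sqrt{\rho(B_j)}\,F_j\le\Big(k+\sum_j\rho(B_j)\Big)^{1/2}\|\Gamma_B\|_F.\qquad\square$$

**Theorem 3** (Planar Graphs). *Fix $\kappa$.*

1. *For a $\kappa$-regular field on a connected planar graph with $\sum_vm_v\le1$, we have $\rho=O(\min\{D^2,p^{2/3}\})$. Hence Algorithm 1 uses $\tilde O(p\min\{D^2,p^{2/3}\})$ samples and operations.*
2. *For all large $h$ and all integers $t$ with $h\le t\le2^{h/2}$, there is a $\frac13$-regular intrinsic field on a tree with $p\asymp t2^h$, $D\asymp t$ and $N^*(K)\ge cpD^2$. Taking $t=\lfloor2^{h/2}\rfloor$ gives $N^*(K)\ge cp^{5/3}$.*

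*Proof.* (1) We may assume $|B|\ge5$. We use two geometric facts from [26]. First, by Koebe's theorem, a planar graph can be represented by spherical caps with disjoint interiors in which adjacent vertices have touching caps. Second, if no point lies in half the caps of a family, then a circle-preserving map of the sphere moves the centroid of their centers to the origin. Apply the second fact to the caps of $B$, noting that a point lies in at most two of them.

Let $F(v)\in S^2$ be the resulting centers and $r_v$ the chordal radii, and put $F(0)=0$. A cap has area $\pi r_v^2$, so $\sum_vr_v^2\le4$. The three coordinates of $F$ have total variance $1$ on $B$. Their total energy is at most
$$\sum_{\{u,v\}\in E}2c_{uv}(r_u^2+r_v^2)+\sum_vm_v\le9.$$
Lemma 4(1), applied to the best coordinate, gives $\rho(B)\le81\theta^2=O(D^2)$.

Next put $g=\lfloor\kappa\theta/8\rfloor$, and take a maximal set of vertices at pairwise graph distance greater than $2g$. The graph balls of radius $g$ around them are disjoint. Since $G$ is connected, there are at most $1+p/(g+1)$ of them. Assigning each vertex to a nearest center gives parts of resistance diameter at most $4g/\kappa\le\theta/2$. Lemma 4(2) yields $\rho(B)=O(1+p/\theta)$. Finally, $\min\{\theta^2,p/\theta\}\le p^{2/3}$.

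(2) Take a complete binary tree of depth $h$, attach a path of $t$ further vertices to each leaf, and give every edge conductance $1/3$. Resistance is three times graph distance. For $t/2\le j\le t$, let $B_j$ consist of the $j$th vertices of the $2^h$ paths. It contains no twins.

For distinct $u,v\in B_j$, we have $R(u,v)/3=2j+2h-2I$, where $I$ is the depth of their last common ancestor. For independent uniform $u,v$, the probability that they are distinct and $I\ge i$ is at most $2^{-i}$. Including the event $u=v$,
$$\mathbb E\big(R(u,v)/3-2j-2h\big)^2\le12+16t^22^{-h}\le28 .$$
The mean of $R/3$ is at least $t/2$, so $\rho_0(B_j)\ge t^2/112$. The sets $B_j$ cover a constant fraction of the vertices, and Theorem 2 completes the proof. □

Now fix $d\ge2$, and allow constants to depend on $d$. Let $\Lambda$ be the unweighted Laplacian of the torus $(\mathbb Z/L\mathbb Z)^d$, where $p=L^d$ is large. For $0\le m\le1$ put
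$$K=\frac{\Lambda+mI}{2d+1},\qquad\xi=\min\{L,m^{-1/2}\}.$$
This field is $\frac1{2d+1}$-regular, and $\xi$ is its correlation length.

**Theorem 4** (Lattices). *For these fields,*
$$N^*(K)=\tilde\Theta(p\rho)=\tilde\Theta\big(p^2/\xi^{\max\{4-d,0\}}\big),$$
*and Algorithm 1 attains this bound in both samples and operations. Every passive pairwise algorithm that learns all relabelings at level $1/10$ needs at least $cp^2/\log p$ samples.*

*Proof. Lower bound.* The matrix $\Gamma_V$ has constant diagonal, so $\rho_0(V)=\rho(V)$. Its nonzero eigenvalues are of order $(\xi^{-2}+|k/L|^2)^{-1}$, for nonzero $k\in\mathbb Z^d\cap(-L/2,L/2]^d$. Summing over $k$ gives
$$\operatorname{tr}\Gamma_V\asymp\begin{cases}p\log(2\xi),&d=2,\\ p,&d\ge3,\end{cases}\qquad
\|\Gamma_V\|_F^2\asymp\begin{cases}p\,\xi^{4-d},&d\le3,\\ p\log(2\xi),&d=4,\\ p,&d\ge5.\end{cases}$$
In particular $\rho(V)\to\infty$ uniformly in $m$, and $D\le4\operatorname{tr}\Gamma_V/p=O(\log p)$. The torus has no twins, so Theorem 2 applied to $V$ gives the lower bound.

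*Upper bound.* For $d\ge4$ use $\rho\le p$. For $d\in\{2,3\}$, partition the torus into $O(p/\xi^d)$ boxes of side at most $\xi$. By Lemma 4(3) and Theorem 1, it suffices to show that $\rho(B)=O(D^2\xi^{2d-4})$ whenever $B$ lies in one box.

Put $\beta=5^{-d}/2$. We may assume $|B|>1/\beta$. Let $s$ be the least integer such that some $\ell_\infty$ ball of radius $s$ contains at least $\beta|B|$ vertices of $B$, and let $z$ be its center. Then $1\le s\le\xi$. The ball of radius $2s$ about $z$ is covered by $5^d$ balls of radius $s-1$, so it contains at most half of $B$.

Define $f(v)=\min\{1,(2-\|v-z\|_\infty/s)_+\}$, with $f=0$ at the ground. Then $\operatorname{Var}_Bf\ge c$ and
$$f^T\mathcal Lf=O(s^{d-2}+ms^d)=O(\xi^{d-2}).$$
Lemma 4(1) gives the required bound.

*Passive designs.* Precede the algorithm by a random relabeling. If it uses at most $N$ samples, each pair is measured at most $N/\binom p2$ times in expectation. By (1),
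$$\sum_{\{u,v\}\in E}\sum_x\big(R(u,x)-R(v,x)\big)^2=4\operatorname{tr}(\Gamma_V\Lambda\Gamma_V)\le4(2d+1)\operatorname{tr}\Gamma_V .$$
So the inner sum is $O(\log p)$ for some edge $\{u,v\}$. Exchange $u$ and $v$. By (6) and $R\ge1$, the divergence between the two transcripts is $O(Np^{-2}\log p)$. The two graphs differ, so success requires total variation distance at least $0.8$. Pinsker's inequality gives $N\ge cp^2/\log p$. □

**Comparison with Active Algorithms.** On a massless two-dimensional grid or torus, Algorithm 1 runs in nearly linear time and synchronizes two sensors. The algorithms of [1], [2] synchronize all $p$ sensors and have cubic and quartic time bounds. They also cover models with signed interactions, which ours does not. The gain over full-snapshot methods is in synchronization and time, since those methods can already use nearly linearly many scalars.

**Comparison with Passive Algorithms.** When any number of variables may be observed together, adaptivity does not improve the minimax rate in several standard regimes [4]. With pair measurements, Theorem 4 shows that it reduces the cost of the massless two-dimensional torus from nearly $p^2$ to nearly $p$.

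**Role of the Condition Number.** For $d=2$ and $1/p\le m\le1$, the condition number is $\chi\asymp1/m$ and the optimal cost is $\tilde\Theta(p^2/\chi)$. Thus Corollary 1 is tight up to logarithms. Along this family $\rho=\tilde\Theta(mp)$, so the linear dependence on $\rho$ in Theorem 1 is also tight, up to logarithms, over its whole range.

## VII. Conclusion

We showed that $\kappa$-regular Gaussian free fields can be learned from pair measurements at a cost per vertex that is proportional to their effective dimension, up to logarithms and powers of $\kappa$. This gives nearly linear sample complexity and running time for massless two-dimensional lattices. It also gives sharp exponents for planar graphs of small total mass and for tori.

The analysis relies on the maximum principle, so it does not cover general signed models. The lower bounds concern measurements of at most two variables, and we have not shown that they match Theorem 1 on every individual model. We have not optimized the powers of $\kappa$ and of the logarithm. How the cost falls as more variables may be observed together remains open.
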